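\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Sts}{\mathbb{S}_+(\mathbb{T})}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}_\nu}
\newcommand{\Rg}{\mathrm{Range}\,\Gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\Sp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short existence proof for spectrum approximation\\ with the Alpha divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spectral density closest to a prior, in the Alpha divergence with $\alpha=1-1/\nu$, among those matching the output covariance of a filter bank. Zorzi proved that it exists and is unique for $\nu=1,2,\ldots,\infty$, and that it is rational of bounded degree when $\nu$ is finite and the prior is rational. His proof treats three cases by different arguments. We give one short, elementary proof for all real $\nu\geq 1$ and for $\nu=\infty$. The dual functional is first minimized along segments starting at the origin, and the inequalities $1+t\leq(1+t/\nu)^\nu\leq \e{t}$ confine the resulting points to a compact set of admissible multipliers. The estimate does not depend on $\nu$. As a consequence, it also proves Zorzi's conjecture that the solutions converge uniformly to the minimum discrimination information solution.
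\end{abstract}

\section{Introduction}

This paper concerns the existence of best approximations of a power spectrum under covariance constraints. The setting is as follows. A real, scalar, zero mean stationary process feeds the filter bank $G(z)=(zI-A)^{-1}B$. The eigenvalues of $A\in\Rs^{n\times n}$ lie in the open unit disc, $B\in\Rs^n$, and $(A,B)$ is reachable. We know the covariance $\Sigma>0$ of the output, and we have a \emph{prior} $\Psi\in\Sts$ for the spectrum of the input. By $\Sts$ we mean the even measurable functions on the unit circle $\Ts$ that lie between two positive constants, identified when equal almost everywhere. We look for the $\Phi\in\Sts$ nearest to $\Psi$ such that
\[
\int G\Phi G^*=\Sigma .
\]
Integrals without limits are taken over $z=\e{j\vartheta}\in\Ts$ against $\de\vartheta/2\pi$. Problems of this kind come from the THREE approach to spectral estimation, \cite{BGL}.

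In \cite{GL03} nearness is measured by the \emph{Kullback-Leibler} divergence with the prior as first argument, and in \cite{FPR08} by the \emph{Hellinger} distance. Both give rational solutions for rational priors. With the prior as second argument, the Kullback-Leibler divergence gives the exponential \emph{minimum discrimination information} (MinxEnt) solution, see \cite{G06}. In \cite{Z}, Zorzi joins these choices through the Alpha divergence family with $\alpha=1-1/\nu$ and solves the problem for $\nu=1,2,\ldots,\infty$.

The hard step is to show that the dual functional attains its minimum, because its domain is open and unbounded. Two routes are in use. The first studies the functional at infinity and at the boundary. It is followed in \cite{Z}, separately for $\nu=1$, $1<\nu<\infty$ and $\nu=\infty$; the first case rests on three lemmas of \cite{FPR07}. Later versions for related divergences are in \cite{GL17,ZFKZ}, and a general convex-analytic theory of attainment is in \cite{BoL}. The second route solves the moment equations by a global inverse function theorem or by homotopy, \cite{BL,G06,KLR}. The shortest such proof that we know is in \cite[Section 3]{KLR}. It treats the Kullback-Leibler case and invokes Hadamard's theorem.

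Our purpose is to prove the whole of Zorzi's result by one argument, in which existence comes from Weierstrass' theorem alone. Instead of a sublevel set of the dual functional, we consider the set where its radial derivative is nonpositive. A single estimate shows that this set is bounded and stays away from the boundary. The same estimate gives the convergence to the MinxEnt solution conjectured in \cite[Section 7]{Z}, of which we know no earlier proof. The ingredients taken from earlier work are listed at the end of Section \ref{sec:proof}.

\section{Covariance constraint and feasibility}\label{sec:feas}

The material in this section is standard. For a bounded, real, even function $\phi$, let $\Gamma(\phi):=\int G\phi G^*$. The range of $\Gamma$ is a space of real symmetric matrices, with inner product $\Sp{X}{Y}=\tr(XY)$. Replacing $G$ by $\Sigma^{-1/2}G$, we may take $\Sigma=I$. As in \cite{Z}, we assume $I\in\Rg$.

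To each $\Lambda\in\Rg$ we attach the smooth, real, even function $q_\Lambda:=G^*\Lambda G$. It satisfies
\begin{equation}\label{adjoint}
\Sp{\Gamma(\phi)}{\Lambda}=\int\phi\, q_\Lambda .
\end{equation}
Choosing $\phi$ with $\Gamma(\phi)=\Lambda$, we see that $q_\Lambda\equiv0$ forces $\Lambda=0$. Thus $\|\Lambda\|:=\int|q_\Lambda|$ is a norm on $\Rg$. This space has finite dimension, so there is $\kappa>0$ such that
\begin{equation}\label{kappa}
|q_\Lambda|\leq\kappa\|\Lambda\|,\qquad |\de q_\Lambda/\de\vartheta|\leq\kappa\|\Lambda\|\qquad\text{on }\Ts .
\end{equation}

The assumption $I\in\Rg$ makes the constraint feasible: there is $\Phi_I\in\Sts$ with $\Gamma(\Phi_I)=I$, see \cite{G02a,FPR08}. We fix such a $\Phi_I$, and constants $\mu,M$ with
\[
0<\mu\leq\Phi_I\leq M,\qquad \mu\leq\Psi\leq M .
\]

\begin{remark}
Feasibility is quoted in \cite{Z} as well. For completeness we verify it with the maximum entropy spectrum of \cite{G02b}. Let $b=B/|B|$, with $|B|$ the Euclidean length, and put $P=I-bb^T$, $Z=PA$. From $AG=zG-B$ we get $ZG=zPG$, hence $Z\Gamma(\phi)Z^T=P\Gamma(\phi)P$. For $\Gamma(\phi)=I$ this reads $I=ZZ^T+bb^T$. The pair $(Z,b)$ is obtained from $(A,b)$ by feedback, so it is reachable. The Lyapunov equation then shows that $Z$ is stable and that $I=\int WW^*$, where $W=(zI-Z)^{-1}b$. Moreover $(zI-A)W=b(1-b^TAW)$, that is, $W=Gw$ with $w=(1-b^TAW)/|B|$. The scalar function $w$ is continuous on $\Ts$, and it has no zeros there because $W$ has none. So $\Phi_I=|w|^2$ is feasible.
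\end{remark}

\section{Approximation in the Alpha divergence family}

Let $1\leq\nu\leq\infty$, not necessarily an integer. The Alpha divergence with $\alpha=1-1/\nu$ is
\[
\Sc_\nu(\Phi\|\Psi):=\int\Psi\, s_\nu\!\left(\frac{\Phi}{\Psi}\right),\qquad
s_\nu(x):=\begin{cases}
x-1-\log x, & \nu=1,\\[2pt]
\frac{\nu^2}{1-\nu}\,x^{1-1/\nu}+\nu x+\frac{\nu}{\nu-1}, & 1<\nu<\infty,\\[2pt]
x\log x-x+1, & \nu=\infty .
\end{cases}
\]

\begin{problem}\label{pb}
Let $\Psi\in\Sts$ and $I\in\Rg$. Find the minimum of $\Sc_\nu(\Phi\|\Psi)$ among all $\Phi\in\Sts$ with $\Gamma(\Phi)=I$.
\end{problem}

The solution is described by the functions
\[
f_\nu(t):=\left(1+\frac{t}{\nu}\right)^{-\nu}\quad(t>-\nu),\qquad f_\infty(t):=\e{-t}\quad(t\in\Rs),
\]
and by the set of admissible multipliers
\[
\Lag:=\{\Lambda\in\Rg\;|\;q_\Lambda>-\nu\text{ on }\Ts\}.
\]
This set is convex, is open in $\Rg$ and contains $0$. For $\nu=\infty$ it is all of $\Rg$. The next statement collects the main result of \cite[Sections 4--6]{Z}, where $\Psi$ is rational and $\nu$ is an integer or $\infty$.

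\begin{theorem}\label{main}
For every $\nu\in[1,\infty]$, Problem \ref{pb} has exactly one solution,
\[
\Phi^\circ_\nu=\Psi\, f_\nu(G^*\Lambda^\circ_\nu G).
\]
Here $\Lambda^\circ_\nu$ is the only element of $\Lag$ for which this expression meets the constraint. It is also the only minimum point of the dual functional \eqref{dual}, which is of class $\mathcal{C}^2$ and strictly convex on $\Lag$. If $\Psi$ is rational and $\nu$ is a positive integer, then $\Phi^\circ_\nu$ is rational and $\deg[\Phi^\circ_\nu]\leq\deg[\Psi]+2n\nu$.
\end{theorem}

The next section proves it for all $\nu$ together. The reduction to the dual problem is the usual one. The new argument is the proof of Theorem \ref{existence}.

\section{Case $1\leq\nu\leq\infty$}\label{sec:proof}

We fix $\nu$ and write $s,f$ for $s_\nu,f_\nu$. By \eqref{adjoint}, the \emph{Lagrangian} is
\[
L(\Phi,\Lambda):=\Sc_\nu(\Phi\|\Psi)+\Sp{\Gamma(\Phi)-I}{\Lambda}
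=\int\Psi\left[s\!\left(\frac{\Phi}{\Psi}\right)+q_\Lambda\frac{\Phi}{\Psi}\right]-\tr(\Lambda).
\]
We have $s'(x)=\nu(1-x^{-1/\nu})$, to be read as $\log x$ when $\nu=\infty$. So $s'$ is strictly increasing and $s'(f(t))=-t$. Hence, for $t>-\nu$, the function $x\mapsto s(x)+tx$ has its only minimum at $x=f(t)$. Applying this pointwise, for $\Lambda\in\Lag$ the only minimum point of $L(\cdot,\Lambda)$ is
\[
\Phi(\Lambda):=\Psi f(q_\Lambda)\in\Sts .
\]
On the constraint set, $L(\cdot,\Lambda)$ coincides with $\Sc_\nu(\cdot\|\Psi)$. Therefore, if $\Gamma(\Phi(\Lambda))=I$, then $\Phi(\Lambda)$ is the one and only solution of Problem \ref{pb}.

The rational function $1+\frac1\nu G(z^{-1})^T\Lambda G(z)$ has degree at most $2n$. So, when $\Psi$ is rational and $\nu$ is an integer, $\Phi(\Lambda)$ is rational of degree at most $\deg[\Psi]+2n\nu$.

Next, put $h(t):=-s(f(t))-tf(t)$. From $s'(f(t))=-t$ we get $h'=-f$. The \emph{dual functional} is
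\begin{equation}\label{dual}
J(\Lambda):=-L(\Phi(\Lambda),\Lambda)=\int\Psi\, h(q_\Lambda)+\tr(\Lambda),\qquad\Lambda\in\Lag .
\end{equation}
Up to additive constants, $h(t)$ equals $-\log(1+t)$ for $\nu=1$, $\frac{\nu}{\nu-1}(1+t/\nu)^{1-\nu}$ for $1<\nu<\infty$, and $\e{-t}$ for $\nu=\infty$. Thus \eqref{dual} covers the three dual functionals of \cite{Z}.

\begin{theorem}\label{convex}
$J$ is of class $\mathcal{C}^2$ and strictly convex on $\Lag$, and its gradient is $I-\Gamma(\Phi(\Lambda))$.
\end{theorem}

\begin{proof}
As $\Lambda$ varies near a point of $\Lag$, the values of $q_\Lambda$ stay in a compact subinterval of $(-\nu,\infty)$, where $h$ is smooth. So we may differentiate under the integral any number of times. For $0\neq\Delta\in\Rg$,
\begin{align*}
\delta J(\Lambda;\Delta)&=\tr(\Delta)-\int\Phi(\Lambda)\,q_\Delta=\Sp{I-\Gamma(\Phi(\Lambda))}{\Delta},\\
\delta^2J(\Lambda;\Delta,\Delta)&=-\int\Psi f'(q_\Lambda)\,q_\Delta^2>0,
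\end{align*}
since $f'<0$ and $q_\Delta\not\equiv0$. The matrix $I-\Gamma(\Phi(\Lambda))$ lies in $\Rg$, so it is the gradient.
\end{proof}

Accordingly, $\Phi(\Lambda)$ meets the constraint exactly when $\Lambda$ minimizes $J$, and at most one $\Lambda$ does so. The following result therefore completes the proof of Theorem \ref{main}.

\begin{theorem}\label{existence}
$J$ attains its minimum on $\Lag$.
\end{theorem}

\begin{proof}
Consider the set
\[
\Kc:=\{\Lambda\in\Lag\;|\;\delta J(\Lambda;\Lambda)\leq0\},
\]
which contains $0$. For any $\Lambda\in\Lag$, a minimum point of $J$ on the segment $[0,\Lambda]$ belongs to $\Kc$, since otherwise a small step toward $0$ would lower $J$. Hence $J$ has the same infimum on $\Kc$ as on $\Lag$, and it is enough to prove that $\Kc$ is compact.

The inequalities $1+t\leq(1+t/\nu)^\nu\leq\e{t}$ give
\begin{equation}\label{bernoulli}
(1+t)f(t)\leq1,\qquad f(t)\geq\e{-t}\qquad(t>-\nu),
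\end{equation}
and both remain true for $\nu=\infty$. Let $\Lambda\in\Kc$, $q=q_\Lambda$ and $\Phi=\Psi f(q)$. Since $\tr(\Lambda)=\int\Phi_Iq$, the condition defining $\Kc$ says that $\int\Phi_Iq\leq\int\Phi q$. By the first inequality in \eqref{bernoulli},
\begin{equation}\label{key}
\int(\Phi_Iq+\Phi)\leq\int(1+q)\Phi\leq\int\Psi\leq M .
\end{equation}
By the second, at points where $q<0$ we have $\frac12\Phi\geq\frac{\mu}{4}q^2\geq2M|q|-4M^2/\mu$. Hence
\[
\Phi_Iq+\tfrac12\Phi\geq\mu|q|-4M^2/\mu
\]
at those points, and this is obvious where $q\geq0$. Inserting it in \eqref{key}, and using $\Phi\geq\mu f(q)$ for the other half of $\Phi$, we obtain
\begin{equation}\label{estimate}
\|\Lambda\|+\int f(q)\leq C:=\frac{2M}{\mu}+\frac{8M^2}{\mu^2}.
\end{equation}

The first term in \eqref{estimate} shows that $\Kc$ is bounded. The second keeps it away from the boundary of $\Lag$, which is empty if $\nu=\infty$. Indeed, let $\nu<\infty$ and $m:=\min_\Ts(1+q/\nu)>0$. By \eqref{kappa}, the function $1+q/\nu$ has Lipschitz constant at most $\kappa C$. Integrating on both sides of its minimum point,
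\[
C\geq\int f(q)\geq\frac1\pi\int_0^\pi\frac{\de\vartheta}{(m+\kappa C\vartheta)^{\nu}} .
\]
Since $\nu\geq1$, the last integral tends to infinity as $m\to0$. So $m$ has a positive lower bound on $\Kc$. Thus the closure of $\Kc$ lies in $\Lag$, where $\Lambda\mapsto\delta J(\Lambda;\Lambda)$ is continuous. We conclude that $\Kc$ is closed, hence compact.
\end{proof}

We now compare this proof with the earlier ones. For $\nu=1$ the functional $J$ stays finite at boundary points, so its sublevel sets need not be compact in $\Lag$. For this reason \cite{FPR07,Z} extend $J$ to the closure, prove lower semicontinuity and growth at infinity, and exclude boundary minima by computing an infinite one-sided derivative. For $\nu>1$, growth at infinity is obtained in \cite{Z} from subsequences of normalized multipliers, with a further distinction of cases when $\nu=\infty$. Estimate \eqref{estimate} replaces all these steps. It controls the mass of $\Phi(\Lambda)$, which blows up at the boundary even when $J$ does not.

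The closest argument is \cite[Lemma 3.3 and Theorem 3.4]{KLR}, which builds on work of Byrnes and Lindquist. For densities that are ratios of two generalized polynomials, it pairs the moment map with the multiplier to show that the map is proper. It then applies Hadamard's global inverse function theorem. We use the same pairing, which \eqref{bernoulli} makes effective for every $\nu$, and the minimization on a segment takes the place of Hadamard's theorem. The divergence of the integral at a zero of a Lipschitz function also comes from that line of work, see \cite[Remark 3.6]{KLR}. Writing $\tr(\Lambda)$ through a feasible spectrum is done in \cite{Z} and its predecessors. Finally, sign conditions on the radial component of a map are classical in the theory of nonlinear equations, \cite[Chapter 6]{OR}, and optimizing first along rays is familiar from Nehari's method, \cite{N}.

\section{Limit of the family of solutions}

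In \cite[Section 7]{Z} it is shown that $\Psi f_\nu(q_\Lambda)\to\Psi\e{-q_\Lambda}$ uniformly when $\Lambda$ is fixed. The same statement for the optimal multipliers, which move with $\nu$, is conjectured there on numerical evidence. It follows from the fact that the constant in \eqref{estimate} does not involve $\nu$.

\begin{proposition}
As $\nu\to\infty$, we have $\|\Lambda^\circ_\nu-\Lambda^\circ_\infty\|=O(1/\nu)$ and $\sup_\Ts|\Phi^\circ_\nu-\Phi^\circ_\infty|=O(1/\nu)$.
\end{proposition}

\begin{proof}
Let $p_\nu:=G^*\Lambda^\circ_\nu G$ and $\rho:=\kappa C$. The gradient of $J$ vanishes at $\Lambda^\circ_\nu$, so this point lies in $\Kc$. By \eqref{estimate} and \eqref{kappa}, $|p_\nu|\leq\rho$ for all $\nu\in[1,\infty]$. Uniformly in $|t|\leq\rho$ we have $\nu\log(1+t/\nu)=t+O(1/\nu)$. Hence there is a constant $c$ such that, for large $\nu$,
\[
\Phi^\circ_\nu=\Psi\e{-p_\nu}+r_\nu,\qquad|r_\nu|\leq c/\nu .
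\]
Put $\Delta:=\Lambda^\circ_\nu-\Lambda^\circ_\infty$, so that $q_\Delta=p_\nu-p_\infty$. Both solutions meet the constraint, so \eqref{adjoint} gives $\int q_\Delta(\Phi^\circ_\nu-\Phi^\circ_\infty)=0$. Combining this with the Cauchy-Schwarz inequality and the mean value theorem,
\[
\mu\e{-\rho}\|\Delta\|^2\leq\mu\e{-\rho}\int q_\Delta^2
\leq\int\Psi\,q_\Delta\left(\e{-p_\infty}-\e{-p_\nu}\right)
=\int q_\Delta r_\nu\leq\frac{c}{\nu}\|\Delta\| .
\]
Thus $\|\Delta\|=O(1/\nu)$. Finally, $|\Phi^\circ_\nu-\Phi^\circ_\infty|\leq M\e{\rho}\kappa\|\Delta\|+c/\nu$ on $\Ts$.
\end{proof}

\section{Conclusion}

We gave a single elementary proof of Zorzi's theorem on spectrum approximation with the Alpha divergence. It holds for every $\nu\in[1,\infty]$ and every bounded and coercive prior. Rationality of $\Psi$ and integrality of $\nu$ are needed only to make the solution rational, with degree at most $\deg[\Psi]+2n\nu$. Existence reduces to one estimate on the set where the radial derivative of the dual functional is nonpositive. Since that estimate is uniform in $\nu$, the rational solutions approach the MinxEnt solution uniformly on $\Ts$, with error $O(1/\nu)$.

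\begin{thebibliography}{99}

\bibitem{BoL} J.~M. Borwein and A.~S. Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.}, 3:248--267, 1993.

\bibitem{BGL} C.~I. Byrnes, T.~T. Georgiou and A. Lindquist. A new approach to spectral estimation: A tunable high-resolution spectral estimator. \emph{IEEE Trans. Signal Process.}, 48:3189--3205, 2000.

\bibitem{BL} C.~I. Byrnes and A. Lindquist. Interior point solutions of variational problems and global inverse function theorems. \emph{Int. J. Robust Nonlinear Control}, 17:463--481, 2007.

\bibitem{FPR07} A. Ferrante, M. Pavon and F. Ramponi. Further results on the Byrnes-Georgiou-Lindquist generalized moment problem. In \emph{Modeling, Estimation and Control}, Lecture Notes in Control and Information Sciences 364, pages 73--83. Springer, 2007.

\bibitem{FPR08} A. Ferrante, M. Pavon and F. Ramponi. Hellinger versus Kullback-Leibler multivariable spectrum approximation. \emph{IEEE Trans. Automat. Control}, 53:954--967, 2008.

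\bibitem{G02a} T.~T. Georgiou. The structure of state covariances and its relation to the power spectrum of the input. \emph{IEEE Trans. Automat. Control}, 47:1056--1066, 2002.

\bibitem{G02b} T.~T. Georgiou. Spectral analysis based on the state covariance: the maximum entropy spectrum and linear fractional parametrization. \emph{IEEE Trans. Automat. Control}, 47:1811--1823, 2002.

\bibitem{G06} T.~T. Georgiou. Relative entropy and the multivariable multidimensional moment problem. \emph{IEEE Trans. Inform. Theory}, 52:1052--1066, 2006.

\bibitem{GL03} T.~T. Georgiou and A. Lindquist. Kullback-Leibler approximation of spectral density functions. \emph{IEEE Trans. Inform. Theory}, 49:2910--2917, 2003.

\bibitem{GL17} T.~T. Georgiou and A. Lindquist. Likelihood analysis of power spectra and generalized moment problems. \emph{IEEE Trans. Automat. Control}, 62, 2017. arXiv:1605.03652.

\bibitem{KLR} J. Karlsson, A. Lindquist and A. Ringh. The multidimensional moment problem with complexity constraint. \emph{Integral Equations Operator Theory}, 84, 2016. arXiv:1504.03626.

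\bibitem{N} Z. Nehari. On a class of nonlinear second-order differential equations. \emph{Trans. Amer. Math. Soc.}, 95:101--123, 1960.

\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{ZFKZ} B. Zhu, A. Ferrante, J. Karlsson and M. Zorzi. M$^2$-spectral estimation: A flexible approach ensuring rational solutions. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2004.14778.

\bibitem{Z} M. Zorzi. Rational approximations of spectral densities based on the Alpha divergence. \emph{Math. Control Signals Systems}, 26:259--278, 2014. arXiv:1302.5131.

\end{thebibliography}

\end{document}
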